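\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cU}{\mathcal{U}}

\title{Harmonic analysis meets stochastic optimization:\\ An approximation scheme for arbitrary chance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a chance-constrained selection problem, items have profits and independent random sizes in $\mathbb{R}^d$. One seeks the most profitable set whose total size leaves a region $K$ with probability at most $p$. Stochastic knapsack is the case where $K$ is a half-line. Known approximation schemes rely on the shape of $K$, enlarge $K$, or need special distributions. We give schemes for general regions and general distributions which never enlarge the region.
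\begin{itemize}
\item[(i)] Our main result is for integer sizes of quasi-polynomial magnitude in up to polylogarithmically many dimensions. Here $K$ can be \emph{any set}. In quasi-polynomial time we attain the optimal profit with failure probability at most $p+\epsilon$. The scheme also handles quasi-polynomially many constraints at once, arbitrary bounded utility functions, and paths in acyclic graphs.
\item[(ii)] For non-negative sizes written in binary and any downward closed $K$, we attain $1-\epsilon$ times the optimal profit with failure probability at most $p+\epsilon$. For fixed $d$ and $\epsilon$ and input length $N$, the time is $N^{O(\log N)}$. It is polynomial when the translates of $K$ have bounded VC dimension, as in multidimensional knapsack.
\item[(iii)] Under the Exponential Time Hypothesis, both problems need time $N^{\tilde\Omega(\log N)}$.
\end{itemize}
The main result rests on a Fourier-analytic version of the critical index of a halfspace. It applies to all independent random variables in a finite abelian group and makes no reference to the constraint.
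\end{abstract}

\section{Introduction}

In the stochastic knapsack problem each of $n$ items has a profit $v_i$ and a random size $\bX_i$, and the sizes are independent. The goal is a most profitable set $S$ whose total size $\bX_S=\sum_{i\in S}\bX_i$ exceeds a given capacity with probability at most $p$. This is the basic example of a chance-constrained problem~\cite{CCS58,Pre95}. A general chance constraint requires $\bX_S$ to lie in a region $K$ with probability at least $1-p$. The sizes may be vectors, and $K$ may be complicated. For instance, it may be the set of demand vectors that a network can route, or the set of quantities that can be shipped in full containers.

De~\cite{De18} used the structure theory of halfspaces to approximate stochastic knapsack, for several classes of distributions, without relaxing the capacity. He also pointed out that algorithmic work had treated chance-constrained problems one at a time, with no broad theory. There are two obstacles to such a theory.
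\begin{enumerate}
\item If $K$ is arbitrary, moving $\bX_S$ by one unit can change membership in $K$. So sizes cannot be rounded, and limit theorems in cdf distance say nothing.
\item Total variation distance controls every region, but it has no small covers. Let $\bX_i$ equal $n+i$ with probability $1/n$, and $0$ otherwise. Then $\bX_S$ and $\bX_{S'}$ are at distance at least $|S\setminus S'|/(en)$, so a cover of small constant radius has size $2^{\Omega(n)}$.
\end{enumerate}
We show that a general theory exists nevertheless. For integer sizes of polynomial magnitude, \emph{every} chance constraint has a quasi-polynomial time approximation scheme, and quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH).

\subsection{Our results}

For a quantity $z_i$ attached to items or edges, we write $z(S)=\sum_{i\in S}z_i$. Input distributions have finite support and are listed explicitly, all input numbers are rational, and $N$ is the length of the input. All our algorithms are deterministic.

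\begin{definition}
An instance of \emph{chance-constrained selection} consists of items $\{(\bX_i,v_i)\}_{i=1}^n$ with independent sizes in $\mathbb{Q}^d$, regions $K_1,\dots,K_M\subseteq\mathbb{R}^d$ given by membership oracles, and numbers $p_1,\dots,p_M$. A set $S$ is \emph{$\epsilon$-feasible} if $\Pr[\bX_S\notin K_j]\le p_j+\epsilon$ for all $j$. We assume that a $0$-feasible set exists, and let $\OPT$ be the largest profit of one. An $\epsilon$-feasible set $S$ is an \emph{$(\epsilon,0)$ approximation} if $v(S)\ge\OPT$, and an \emph{$(\epsilon,\epsilon)$ approximation} if $v(S)\ge(1-\epsilon)\OPT$.
\end{definition}

These are the two notions of approximation used in~\cite{De18}. Neither changes the regions.

\subsubsection{Approximation scheme for arbitrary regions}

\begin{theorem}\label{thm:main}
For sizes with arbitrary distributions on $\{-W,\dots,W\}^d$ and arbitrary regions $K_1,\dots,K_M$, an $(\epsilon,0)$ approximation can be found in time $2^{\poly(d,\,\log(NMW),\,1/\epsilon)}$.
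\end{theorem}

A bound on $W$ is unavoidable, since deterministic sizes and a one-point region give the subset sum problem. Theorem~\ref{thm:main} follows from a cover theorem, in which distributions are compared only through a given family of tests.

\begin{definition}
A \emph{path instance} consists of
\begin{itemize}
\item a finite abelian group $G$, given as a product of cyclic groups;
\item an acyclic directed multigraph with a source and a sink, where each edge $e$ has a profit $v_e$ and an independent $G$-valued random variable $\bX_e$;
\item a non-empty family $\cU$ of functions $u:G\to[-1,1]$, given as tables.
\end{itemize}
A \emph{solution} is a path $P$ from the source to the sink, and $\bX_P=\sum_{e\in P}\bX_e$.
\end{definition}

\begin{theorem}\label{thm:cover}
Given a path instance and $\epsilon\in(0,1/2]$, one can compute in time $2^{O(\log^{15}(N/\epsilon)/\epsilon^4)}$ a list of solutions with the following property. For every solution $P^\ast$, the list contains a solution $R$ with
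\[
v(R)\ge v(P^\ast)\qquad\text{and}\qquad\big|\E[u(\bX_R)]-\E[u(\bX_{P^\ast})]\big|\le\epsilon\quad\text{for all }u\in\cU .
\]
\end{theorem}

The graph can encode the states of a dynamic program. Thus the theorem allows side constraints such as an exact cardinality, or a choice of one item from each class. We record two further consequences.

\begin{corollary}\label{cor:more}
\emph{(a)} For edge lengths in $\{-W,\dots,W\}^d$ in an acyclic graph and any $u:\mathbb{Z}^d\to[-1,1]$, the expected utility $\E[u(\bX_P)]$ can be maximized over source-to-sink paths, up to an additive $\epsilon$, in time $2^{\poly(d,\,\log(NW),\,1/\epsilon)}$.

\emph{(b)} If all item sizes are supported on a common set of $k$ points, of any magnitude, then an $(\epsilon,0)$ approximation for arbitrary regions can be found in time $2^{\poly(k,\,\log(NM),\,1/\epsilon)}$.
\end{corollary}

For a half-line, the problem in (b) is solved in~\cite{De18} in time $(nk/\epsilon)^{O(k\log k+\log(1/\epsilon))^{k+1}}$. That bound is better for constant $k$, but its exponent is exponential in $k$. Ours is polynomial in $k$.

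\subsubsection{Approximation scheme for downward closed regions}

A region $K\subseteq\mathbb{R}_{\ge0}^d$ is \emph{downward closed} if $x\in K$ and $0\le y\le x$ imply $y\in K$. This is the general form of a capacity constraint. For such regions we can drop the bound on the sizes. Some profit must then be given up, because deterministic knapsack is NP-hard.

\begin{theorem}\label{thm:monotone}
Suppose that sizes and profits are non-negative and that there is a single, downward closed region $K$. Let $V\in[1,\infty]$ be a given upper bound on the VC dimension of the family of translates of $K$. An $(\epsilon,\epsilon)$ approximation can be found in time $N^{\poly(d/\epsilon)\cdot\min\{V,\,\log N\}}$.
\end{theorem}

If $K$ is cut out of $\mathbb{R}^d_{\ge0}$ by $m$ linear inequalities, one can take $V=m+d$. So for every fixed $d$ we obtain a polynomial time scheme for $d$-dimensional stochastic knapsack with exact capacities and a joint chance constraint. The coordinates of an item may be correlated arbitrarily.

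\subsubsection{Quasi-polynomial time is necessary}

\begin{theorem}\label{thm:lower}
Assume ETH. There is a constant $\epsilon>0$ such that finding an $(\epsilon,\epsilon)$ approximation takes time $N^{\tilde\Omega(\log N)}$. This holds for unit profits, polynomially bounded non-negative integer sizes and one explicitly given region $K$, both when $d=1$ and $K$ is arbitrary, and when $d=2$ and $K$ is downward closed.
\end{theorem}

Thus Theorems~\ref{thm:main} and~\ref{thm:cover} cannot be made polynomial, and the factor $\log N$ in Theorem~\ref{thm:monotone} is optimal up to lower order factors. We have not tried to optimize the exponent $15$ in Theorem~\ref{thm:cover}.

\subsection*{Prior work}

Kleinberg, Rabani and Tardos~\cite{KRT97} began the study of approximation algorithms for stochastic knapsack. Schemes for particular distributions are due to Goel and Indyk~\cite{GI99} and Goyal and Ravi~\cite{GR10}. Schemes for arbitrary distributions which enlarge the capacity by a factor $1+\epsilon$ appear in~\cite{BGK11,LD11,LY13}. De~\cite{De18} kept the capacity exact for Bernoulli sizes, sizes with a small common support, and hypercontractive sizes. His analysis, like that of~\cite{DDDMS14}, builds on Servedio's critical index~\cite{Ser07}. De, Khanna and White~\cite{DKW25} kept the capacity exact for arbitrary distributions, with overflow probability $4\sqrt p+\epsilon$ in general and $p+\epsilon$ for scaled Bernoulli sizes. The case $d=1$ of Theorem~\ref{thm:monotone} gives $p+\epsilon$ for all distributions.

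The work closest to Theorem~\ref{thm:cover} is that of Li and Deshpande~\cite{LD11} and Li and Yuan~\cite{LY13} on expected utility. Their schemes run in polynomial time and also apply to spanning trees and matchings, which ours does not cover. However, they need a regular utility function, such as a Lipschitz or a concave one. This is why their applications to chance constraints enlarge the region. Total variation covers~\cite{DP15,DKT15,DKS16} need no regularity, but are small only for variables with very small support. We know of no earlier scheme for arbitrary regions and arbitrary distributions on $\{0,\dots,n\}$.

\subsection*{Overview of our techniques}

\textbf{Proof overview of Theorem~\ref{thm:cover}:} We rebuild an unknown solution $P^\ast$ from left to right, one block at a time. Let $R$ be the part built so far. The Fourier transform of the law of $\bX_R$ is negligible outside a set $\Gamma$ of characters. Call $g\in G$ small if $\chi(g)$ is close to $1$ for every $\chi\in\Gamma$. Bernstein's inequality shows that the law of $\bX_R$ barely changes, in total variation, under a small shift. So the randomness already selected supplies the smoothness that the tests lack.

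The \emph{weight} of an edge is its variance, measured on this scale. The critical index argument for halfspaces says that each influential variable removes a fixed fraction of the remaining variance. Our analogue, Lemma~\ref{lem:progress}, says that appending edges decreases a potential in proportion to their weight. The potential lies in $[0,\ln|G|]$. Hence every path splits into polylogarithmically many blocks of tiny weight, separated by single edges which we can guess.

Next, Lemma~\ref{lem:linear} shows that exchanging one block for another has an almost \emph{linear} effect on the law of the sum. The two blocks need only agree in $O(\log|G|)$ additive statistics, because the small elements span a space of dimension at most $\log_2|G|$. Dynamic programming finds the most profitable block with given statistics.

There are too many tests to match one by one. We therefore match a single weighted average of them, with more weight on the tests whose current error is large. This average depends on the unknown remainder of $P^\ast$, but a sample of polylogarithmic size describes it, and we enumerate all samples.

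Several ingredients come from elsewhere. Enumerating samples is the method of~\cite{LMM03,AIM14}, and the exponential weights are those of vector balancing~\cite{Spe77}. The effective support and the logarithm of the Fourier transform were used for multinomial sums in~\cite{DKS16}. Lemma~\ref{lem:progress} is related to the bounds on importance scores used to sparsify Cayley graphs~\cite{HLMPZ26} (see also~\cite{BKLM25,BKMT26}), and to online leverage scores~\cite{CMP16}.

\medskip\noindent
\textbf{Proof overview of Theorem~\ref{thm:monotone}:} As in~\cite{LY13}, we split each size into a small part and a rare jump. We choose the threshold so that deleting an $\epsilon$ fraction of the profit frees more room than the small parts fluctuate. Profit is also traded for exact capacity in~\cite{DKW25}. Only the jumps then matter, and a simpler form of the block exchange handles them.

\section{Some basics of Fourier analysis and probability theory}

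\subsubsection*{Fourier transforms}

Let $\widehat G$ be the group of characters of $G$. For $f:G\to\mathbb{C}$ put $\widehat f(\chi)=\sum_xf(x)\chi(x)$ and $\|f\|_1=\sum_x|f(x)|$. For real $f,h$ put $\langle f,h\rangle=\sum_xf(x)h(x)$. Convolution satisfies $\widehat{f*h}=\widehat f\,\widehat h$ and $\|f*h\|_1\le\|f\|_1\|h\|_1$. Fourier inversion gives $\|f\|_1\le\sum_\chi|\widehat f(\chi)|$.

Fix a non-empty set $\Gamma\subseteq\widehat G$. For $a:\Gamma\to\mathbb{C}$ define
\[
\|a\|_A=\min\{\|f\|_1:\ \widehat f=a\text{ on }\Gamma\}.
\]
This is a norm with $\|ab\|_A\le\|a\|_A\|b\|_A$ and $\max_\Gamma|a|\le\|a\|_A$. So a power series in $a$ can be bounded term by term. For $g\in G$ and $\chi\in\Gamma$ define
\[
\widetilde g(\chi)=\chi(g),\qquad\theta_g(\chi)=\arg\chi(g)\in(-\pi,\pi],\qquad\|g\|=\max_{\chi\in\Gamma}|\chi(g)-1| .
\]
Since $\widetilde g$ is the transform of a point mass, $\|\widetilde g\|_A\le1$. Also $|\theta_g|\le\frac\pi2\|g\|$ pointwise. The next lemma is a form of Bernstein's inequality, and the proof is the classical one (see~\cite{Boa54}).

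\begin{lemma}\label{lem:bernstein}
If $\|g\|\le1$, then $\|\theta_g\|_A\le\pi\|g\|$ and $\|\widetilde g-1-i\theta_g\|_A\le24\|g\|^2$. For every $g$, we have $\|\widetilde g-1\|_A\le24\|g\|$.
\end{lemma}
\begin{proof}
Let $\|g\|\le1$ and $\omega=\max_\Gamma|\theta_g|\le\pi/2$. We may assume $\omega>0$. Put $k=\lfloor\pi/(2\omega)\rfloor\ge\pi/(4\omega)$. The Fourier series of the triangular wave gives
\[
t=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)t)}{(2j+1)^2}\qquad\text{for }|t|\le\frac\pi2 ,
\]
and the absolute values of its coefficients sum to $\pi/2$. Substitute $t=k\theta_g$. For every integer $m$, the function $\sin(m\theta_g)=(\widetilde{mg}-\widetilde{-mg})/(2i)$ has norm at most $1$. Hence $\|\theta_g\|_A\le\pi/(2k)\le2\omega\le\pi\|g\|$. The other two bounds follow from the power series of $\widetilde g=\exp(i\theta_g)$, since $e^\pi<24$. If $\|g\|>1$, then $\|\widetilde g-1\|_A\le2\le24\|g\|$.
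\end{proof}

The next lemma uses the standard device of a maximal dissociated set (see~\cite{TV06}).

\begin{lemma}\label{lem:span}
Let $0<\tau\le1/(1+\log_2|G|)$ and call $g$ \emph{small} if $\|g\|\le\tau$. There are small elements $g_1,\dots,g_r$ with $r\le\log_2|G|$ such that every small $g$ has a vector $\alpha(g)\in\{-1,0,1\}^r$ with $\theta_g=\sum_j\alpha_j(g)\theta_{g_j}$.
\end{lemma}
\begin{proof}
Greedily choose a maximal sequence $g_1,\dots,g_r$ of small elements whose $2^r$ subset sums are distinct. Then $2^r\le|G|$. Appending a small $g$ creates two equal subset sums, and exactly one of them uses $g$. So $g=\sum_j\alpha_jg_j$ with $\alpha_j\in\{-1,0,1\}$. At every $\chi\in\Gamma$, the value of $\theta_g-\sum_j\alpha_j\theta_{g_j}$ is therefore a multiple of $2\pi$. Its absolute value is at most $(r+1)\frac\pi2\tau<2\pi$, so it is zero.
\end{proof}

\subsubsection*{Sampling}

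\begin{fact}\label{fact:sample}
Let $\mathcal F$ be a finite family of $[-1,1]$-valued functions, and let $z_1,\dots,z_s$ be independent copies of a random variable $\bZ$. Suppose that either
\begin{itemize}
\item[(a)] $s\ge2\ln(8|\mathcal F|)/\delta^2$, or
\item[(b)] $\mathcal F$ consists of the indicators of a set family of VC dimension at most $V$, where $V\ge1$, and $s\ge CV/\delta^2$ for a suitable absolute constant $C$.
\end{itemize}
Then with probability at least $3/4$, every $f\in\mathcal F$ satisfies $|\frac1s\sum_kf(z_k)-\E f(\bZ)|\le\delta$.
\end{fact}

Part (a) is Hoeffding's inequality with a union bound. Part (b) is the uniform convergence theorem for VC classes~\cite{Tal94}.

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:cover}}

\subsubsection*{Reduction to the cover theorem}

To deduce Theorem~\ref{thm:main}, take $G=\mathbb{Z}_{2nW+1}^d$, so that $\bX_S$ is determined by its image in $G$. The graph has vertices $0,\dots,n$ and two edges from $i-1$ to $i$. One carries $(\bX_i,v_i)$ and the other carries $(0,0)$. The tests are the indicators of the regions. Apply Theorem~\ref{thm:cover}, compute the law of each listed solution by convolution, and return the most profitable $\epsilon$-feasible one.

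Corollary~\ref{cor:more}(a) follows in the same way, with $u$ as the only test. For (b), replace each size by the unit vector of $\mathbb{Z}^k$ that records its value. The sum of these vectors determines $\bX_S$, so Theorem~\ref{thm:main} applies with $d=k$ and $W=1$.

\medskip
We now prove Theorem~\ref{thm:cover}. Note that $|G|$, $|\cU|$ and the numbers of vertices and edges are all at most $N$. Assume that $1/\epsilon$ is an integer, and set
\[
\ell=\max\{600,\lceil\ln(N/\epsilon)\rceil\},\qquad L=20\ell,\qquad\tau=\frac1{2\ell},\qquad\eta=\frac{\epsilon^2}{10^{10}\ell^5},\qquad\kappa=400\,\ell\eta .
\]
We have $\kappa\ge\eta\ge e^{-3\ell}$, and $\tau$ satisfies the hypothesis of Lemma~\ref{lem:span}.

\subsection{A critical index for finite abelian groups}

Let $\mu_e$ be the law of $\bX_e$, and for a set $R$ of edges let $\mu_R$ be the law of $\bX_R$. With $\bX_e'$ an independent copy of $\bX_e$, define
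\begin{equation}\label{eq:psi}
\psi_e(\chi)=1-|\widehat\mu_e(\chi)|^2=\E\big[1-\operatorname{Re}\chi(\bX_e-\bX_e')\big]=\tfrac12\E\big|\chi(\bX_e-\bX_e')-1\big|^2 ,
\end{equation}
and let $\psi_R=\sum_{e\in R}\psi_e$.

\begin{definition}
The \emph{spectrum} and the \emph{potential} of $R$ are
\[
\Gamma(R)=\{\chi\in\widehat G:\psi_R(\chi)\le L\},\qquad\Phi(R)=\ln\sum_{\chi\in\widehat G}\exp(-\psi_R(\chi)/L).
\]
The \emph{weight} of an edge $e$ with respect to $R$ is $w_e=\min_{c\in G}\E\|\bX_e-c\|^2$, where $\|\cdot\|$ is taken with $\Gamma=\Gamma(R)$. We fix a minimizer $c_e$. The edge is \emph{light} if $w_e\le\eta$.
\end{definition}

The spectrum contains the trivial character and is closed under conjugation. We have $0\le\Phi(R)\le\ln|G|\le\ell$ and $0\le w_e\le4$. Since $\psi_e(\chi)$ is the variance of $\chi(\bX_e)$,
\begin{equation}\label{eq:psiw}
\psi_e(\chi)\le\E|\chi(\bX_e)-\chi(c_e)|^2\le w_e\qquad\text{for }\chi\in\Gamma(R).
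\end{equation}

\begin{lemma}\label{lem:progress}
Let $R$ and $Q$ be disjoint sets of edges, and take weights with respect to $R$. If $w(Q)\le L$, then
\[
\Phi(R\cup Q)\le\Phi(R)-\frac{w(Q)}{64L}.
\]
\end{lemma}
\begin{proof}
Fix $t\in[0,1]$ and put $\psi=\psi_R+t\psi_Q$. Let $\nu_t$ be the probability distribution on $\widehat G$ proportional to $\exp(-\psi/L)$. We claim that
\begin{equation}\label{eq:supavg}
\|g\|^2\le32\,\E_{\chi\sim\nu_t}|\chi(g)-1|^2\qquad\text{for all }g\in G .
\end{equation}

Let $\chi_0\in\Gamma(R)$. By (\ref{eq:psiw}), $\psi(\chi_0)\le L+w(Q)\le2L$. For real $a,b$ we have
\[
(1-\cos(a+b))+(1-\cos(a-b))\le2(1-\cos a)+2(1-\cos b),
\]
since the difference of the two sides is $2(1-\cos a)(1-\cos b)$. By (\ref{eq:psi}), it follows that
\[
\psi(\chi\chi_0)+\psi(\chi\overline{\chi_0})\le2\psi(\chi)+2\psi(\chi_0)\qquad\text{for all }\chi\in\widehat G.
\]
So for each $\chi$ we can pick $\chi'\in\{\chi\chi_0,\chi\overline{\chi_0}\}$ with $\psi(\chi')\le\psi(\chi)+2L$. This means that $\nu_t(\chi)\le e^2\nu_t(\chi')$. Moreover,
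\[
|\chi_0(g)-1|^2=|\chi'(g)-\chi(g)|^2\le2|\chi(g)-1|^2+2|\chi'(g)-1|^2 .
\]
Average over $\chi\sim\nu_t$. The map $\chi\mapsto\chi'$ is at most two-to-one, so the right side averages to at most $(2+4e^2)\,\E_{\nu_t}|\chi(g)-1|^2$. As $2+4e^2<32$, this proves (\ref{eq:supavg}).

By (\ref{eq:supavg}) and (\ref{eq:psi}), every edge satisfies $w_e\le\E\|\bX_e-\bX_e'\|^2\le64\,\E_{\nu_t}[\psi_e]$. Therefore
\[
\frac{d}{dt}\ln\sum_\chi\exp\Big(-\frac{\psi_R(\chi)+t\psi_Q(\chi)}L\Big)=-\frac{\E_{\nu_t}[\psi_Q]}L\le-\frac{w(Q)}{64L}.
\]
Integrating over $t\in[0,1]$ proves the lemma.
\end{proof}

\subsection{Exchanging blocks of small weight}

\begin{lemma}\label{lem:linear}
Fix a set $R$ of edges. There is an $r\le\log_2|G|$, and for each light edge $e$ there are a vector $m_e\in[-1,1]^r$ and a function $f_e:G\to\mathbb{R}$ with $\|f_e\|_1\le2$, such that the following holds. Let $P$ and $Q$ be sets of light edges with
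\[
w(P),\,w(Q)\le2\eta,\qquad c(P)=c(Q),\qquad\|m(P)-m(Q)\|_\infty\le\eta .
\]
Then $F=\sum_{e\in Q}f_e-\sum_{e\in P}f_e$ satisfies
\[
\|F\|_1\le\kappa\qquad\text{and}\qquad\|\mu_R*\mu_Q-\mu_R*\mu_P-F*\mu_P\|_1\le\kappa^2 .
\]
\end{lemma}
\begin{proof}
Let $\Gamma=\Gamma(R)$.

\emph{Restricting to the spectrum.} For $a:\Gamma\to\mathbb{C}$, let $[a]$ be the function on $G$ whose transform is $a\,\widehat\mu_R$ on $\Gamma$ and $0$ elsewhere. Outside $\Gamma$ we have $|\widehat\mu_R|^2=\prod_{e\in R}(1-\psi_e)\le e^{-L}$. Hence
\begin{equation}\label{eq:band}
\|\mu_R-[1]\|_1\le|G|e^{-L/2}\le e^{-9\ell}\le\kappa^2/4 .
\end{equation}
In particular $\|[1]\|_1\le2$. If $\widehat h=a$ on $\Gamma$, then $[a]=h*[1]$. So
\begin{equation}\label{eq:mult}
\|[a]\|_1\le2\|a\|_A .
\end{equation}

\emph{The logarithm of one edge.} Let $e$ be light. Put $\bY=\bX_e-c_e$ and $a_e=\E[\widetilde\bY]-1$. Lemma~\ref{lem:bernstein} gives $\|a_e\|_A\le24\,\E\|\bY\|\le24\sqrt{w_e}\le1/2$. Define $\Lambda_e=\log(1+a_e)$ by its power series. Then
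\[
\|\Lambda_e-a_e\|_A\le\|a_e\|_A^2\le576\,w_e,\qquad\|\Lambda_e\|_A\le1,
\]
and $\widehat\mu_e=\widetilde{c_e}\exp(\Lambda_e)$ on $\Gamma$. With $g_1,\dots,g_r$ and $\alpha$ from Lemma~\ref{lem:span}, define
\[
m_e=\E\big[\alpha(\bY)\,\mathbf 1\{\|\bY\|\le\tau\}\big],\qquad f_e=[\Lambda_e].
\]
By (\ref{eq:mult}), $\|f_e\|_1\le2$. The function $f_e$ is real because its transform takes conjugate values at $\chi$ and $\overline\chi$.

By Lemma~\ref{lem:span},
\[
a_e-i\sum_jm_{e,j}\theta_{g_j}=\E\big[(\widetilde\bY-1-i\theta_\bY)\,\mathbf 1\{\|\bY\|\le\tau\}\big]+\E\big[(\widetilde\bY-1)\,\mathbf 1\{\|\bY\|>\tau\}\big].
\]
By Lemma~\ref{lem:bernstein}, on either event the integrand has norm at most $24\|\bY\|^2/\tau$. Therefore
\begin{equation}\label{eq:drift}
\Big\|\Lambda_e-i\sum_jm_{e,j}\theta_{g_j}\Big\|_A\le(576+48\ell)\,w_e\le49\,\ell\,w_e .
\end{equation}

\emph{Comparing the blocks.} Let $\Delta=\sum_{e\in Q}\Lambda_e-\sum_{e\in P}\Lambda_e$. We use (\ref{eq:drift}), the bound $\|\theta_{g_j}\|_A\le\pi\tau$, and $r\tau\le1$ to get
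\[
\|\Delta\|_A\le49\ell\cdot4\eta+r\eta\pi\tau\le200\,\ell\eta=\kappa/2 .
\]
Since $F=[\Delta]$, (\ref{eq:mult}) gives $\|F\|_1\le\kappa$. Since $c(P)=c(Q)$, we have $\widehat\mu_Q=\widehat\mu_P\exp(\Delta)$ on $\Gamma$. Comparing transforms,
\[
[1]*\mu_Q-[1]*\mu_P-F*\mu_P=[\exp(\Delta)-1-\Delta]*\mu_P .
\]
The right side has $\ell_1$ norm at most $2\|\Delta\|_A^2\le\kappa^2/2$. By (\ref{eq:band}), replacing both occurrences of $[1]$ by $\mu_R$ costs at most another $\kappa^2/2$.
\end{proof}

\subsection{The algorithm}

Let $\cU^\pm=\cU\cup\{-u:u\in\cU\}$, and set
\[
\beta=\frac{2\ell}\epsilon,\qquad s=\Big\lceil\frac{2\ln(8|G|)}{(\beta\kappa)^2}\Big\rceil,\qquad B=\Big\lfloor\frac{2600\,\ell^2}\eta\Big\rfloor,\qquad\xi=\frac{\eta^2}{2N}.
\]
The algorithm starts with the empty path $R$ at the source and performs at most $B$ stages. To ``guess'' means to branch over all possibilities. Whenever $R$ reaches the sink, it is added to the list. A stage in which $R$ ends at a vertex $x$ goes as follows.
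\begin{enumerate}
\item Compute $\Gamma(R)$ and all $w_e$ and $c_e$. For the light edges, compute $m_e$ and $f_e$ as in Lemma~\ref{lem:linear}.
\item Guess pairs $(u_1,z_1),\dots,(u_s,z_s)\in\cU^\pm\times G$, and put $\varphi(g)=\frac1s\sum_ku_k(g+z_k)$.
\item Give each light edge the \emph{signature} $\sigma_e=(c_e,\,w_e,\,m_e,\,\langle\varphi,f_e\rangle)$, where each real entry is rounded to a multiple of $\xi$ with error at most $\xi$.
\item Guess a vertex $y$ and a value $\sigma$. Using Fact~\ref{fact:dp} in the appendix, find a most profitable path $Q$ of light edges from $x$ to $y$ with total signature $\sigma$. The path may be empty if $x=y$. If there is no such path, abandon the branch.
\item Append $Q$ to $R$. If $y$ is not the sink, guess an edge $e^+$ leaving $y$ and append it as well.
\end{enumerate}

A total signature has $2^{O(\ell^2)}$ possible values, and both $s$ and $B$ are $O(\ell^7/\epsilon^2)$. So a stage has $2^{O(\ell^8/\epsilon^2)}$ branches, and the total running time is $2^{O(\ell^{15}/\epsilon^4)}$. Numerical precision is discussed in the appendix.

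\subsection{Correctness}

Fix a solution $P^\ast$. We exhibit a branch on which $R$ ends at a vertex of $P^\ast$ after every stage. Let $T$ be the part of $P^\ast$ from that vertex to the sink, and let $H$ be $R$ followed by $T$. The graph is acyclic, so $H$ repeats no edge and is a solution. Initially $H=P^\ast$, and $H=R$ once $R$ reaches the sink. Define
\[
\err(u)=\E[u(\bX_H)]-\E[u(\bX_{P^\ast})],\qquad\Psi=\sum_{u\in\cU^\pm}\exp(\beta\,\err(u)).
\]

\paragraph{The guesses.} At the start of a stage, let
\[
\lambda(u)=\frac{\exp(\beta\,\err(u))}\Psi,\qquad\varphi^\ast(g)=\sum_{u\in\cU^\pm}\lambda(u)\,\E[u(g+\bX_T)].
\]
Apply Fact~\ref{fact:sample}(a) to a pair $(u,z)$ drawn from $\lambda\times\mu_T$ and to the $|G|$ functions $(u,z)\mapsto u(g+z)$. It shows that some guess in Step 2 gives $\|\varphi-\varphi^\ast\|_\infty\le\beta\kappa$. We take that guess.

Let $P$ be the longest initial segment of $T$, possibly empty, with $w(P)\le\eta$. All its edges are light. We take $y$ to be the last vertex of $P$, $\sigma$ to be its total signature, and $e^+$ to be the next edge of $T$, if there is one.

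Then $P$ is a candidate in Step 4. So $Q$ exists and $v(Q)\ge v(P)$. The stage changes $H$ by replacing $P$ with $Q$, and hence $v(H)\ge v(P^\ast)$ throughout. Since $P$ and $Q$ have the same total signature, $c(P)=c(Q)$, and their sums in each unrounded real entry differ by at most $2N\xi=\eta^2$. Thus Lemma~\ref{lem:linear} applies to $P$ and $Q$, and its function $F$ satisfies
\begin{equation}\label{eq:price}
|\langle\varphi,F\rangle|\le\eta^2\le\kappa^2 .
\end{equation}

\begin{claim}\label{clm:stages}
This branch reaches the sink within $B$ stages.
\end{claim}
\begin{proof}
Consider a stage which appends an edge $e^+$. By the maximality of $P$ we have $w(P)+w_{e^+}>\eta$. Hence $\eta/2\le w(Q)+w_{e^+}\le2\eta+4\le L$. By Lemma~\ref{lem:progress}, the stage decreases $\Phi(R)$ by at least $\eta/(128L)$. As $0\le\Phi\le\ell$, there are at most $2560\,\ell^2/\eta$ such stages. Any other stage is the last one.
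\end{proof}

\begin{claim}\label{clm:psi}
Each stage multiplies $\Psi$ by at most $\exp(6\beta^2\kappa^2)$.
\end{claim}
\begin{proof}
The stage changes $\err(u)$ by
\[
D(u)=\big\langle u,\ (\mu_R*\mu_Q-\mu_R*\mu_P)*\mu_{T\setminus P}\big\rangle .
\]
By Lemma~\ref{lem:linear}, $|D(u)-\langle u,F*\mu_T\rangle|\le\kappa^2$, and so $|D(u)|\le\kappa+\kappa^2\le2\kappa$. Also $\sum_u\lambda(u)\langle u,F*\mu_T\rangle=\langle\varphi^\ast,F\rangle$. With (\ref{eq:price}), this gives
\[
\sum_u\lambda(u)D(u)\le\langle\varphi,F\rangle+\|\varphi-\varphi^\ast\|_\infty\|F\|_1+\kappa^2\le(\beta+2)\kappa^2\le2\beta\kappa^2 .
\]
Now $|\beta D(u)|\le2\beta\kappa\le1$, and $e^t\le1+t+t^2$ for $|t|\le1$. So $\Psi$ is multiplied by
\[
\sum_u\lambda(u)\exp(\beta D(u))\le1+2\beta^2\kappa^2+4\beta^2\kappa^2 .\qedhere
\]
\end{proof}

Initially $\Psi\le2N\le e^\ell$. By Claims~\ref{clm:stages} and~\ref{clm:psi}, when the branch ends, every $u\in\cU^\pm$ satisfies
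\[
\err(u)\le\frac{\ln\Psi}\beta\le\frac\ell\beta+6\beta\kappa^2B\le\frac\epsilon2+12\cdot400^2\cdot2600\cdot\frac{\ell^5\eta}\epsilon\le\epsilon .
\]
Since $\cU^\pm$ is closed under negation, $|\err(u)|\le\epsilon$ for all $u\in\cU$. This proves Theorem~\ref{thm:cover}.\qed

\section{Proof of Theorem~\ref{thm:monotone}}

We find a $5\epsilon$-feasible set of profit at least $(1-\epsilon)\OPT$, which suffices after rescaling $\epsilon$. Assume that $1/\epsilon$ is an integer. In this section we set
\[
k=768\,d/\epsilon^3,\qquad\eta=\epsilon/(105\,kd).
\]
A sum of independent $[0,1]$-valued variables with mean $m$ has variance at most $m$. By Chebyshev's inequality, it falls below $m/2$ with probability at most $4/m$. We use both facts below.

\subsection{Reduction to rare jumps}

Let $S$ be an optimal set. For $j\in[d]$ and $t>0$, put $h_j(t)=\sum_{i\in S}\E\min\{\bX_{ij}/t,1\}$. Fix a number $\tau_0=2^{-O(N)}$ that is a power of two and is smaller than every positive coordinate of every support point. Let $\tau_j$ be the least power of two with $\tau_j\ge\tau_0$ and $h_j(\tau_j)\le2k$. There are $O(N)$ possible values for each $\tau_j$, and we guess them. Call $j$ \emph{active} if $\tau_j>\tau_0$. For active $j$ we have $h_j(\tau_j)\ge h_j(\tau_j/2)/2>k$.

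Write $\bX_i=\bU_i+\bJ_i$, where $\bU_{ij}=\bX_{ij}\mathbf 1\{\bX_{ij}\le\tau_j\}$. We call $\bJ_i$ the \emph{jump} of item $i$. Put
\[
q_i=\Pr[\bJ_i\ne0],\qquad a_i=\big(\E[\bU_{ij}]/\tau_j\big)_{j\in[d]} .
\]
Then $q(S)\le2kd$ and $\|a(S)\|_\infty\le2k$. Define $\rho\in\mathbb{R}^d$ by $\rho_j=\epsilon k\tau_j/16\ge\tau_j$ for active $j$, and $\rho_j=0$ otherwise. In an inactive coordinate all $\bU_{ij}$ vanish. So by Chebyshev's inequality, every set $H$ with $\|a(H)\|_\infty\le3k$ satisfies
\begin{equation}\label{eq:conc}
\Pr\big[-\rho\le\bU_H-\E\bU_H\le\rho\big]\ge1-d\cdot\frac{3k}{(\epsilon k/16)^2}=1-\epsilon .
\end{equation}

\begin{claim}\label{clm:delete}
There is a set $T\subseteq S$ with $v(T)\ge(1-\epsilon)\OPT$ and $\Pr[\bJ_T+\E\bU_T+3\rho\in K]\ge1-p-2\epsilon$.
\end{claim}
\begin{proof}
Assign each item of $S$ independently and uniformly to one of $1/\epsilon$ parts. For an active $j$, the sum of $\E\min\{\bX_{ij}/\tau_j,1\}$ over a given part is below $\epsilon k/2$ with probability at most $4/(\epsilon k)$. Since $4d/(\epsilon^2k)<1$, there is a partition in which all these sums are at least $\epsilon k/2$. Let $S_0$ be its least profitable part and $T=S\setminus S_0$.

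With probability at least $1-8d/(\epsilon k)\ge1-\epsilon$, we have $\sum_{i\in S_0}\min\{\bX_{ij}/\tau_j,1\}\ge\epsilon k/4$ for all active $j$. In that case $\bX_{S_0}\ge4\rho$. Together with (\ref{eq:conc}), this shows that with probability at least $1-2\epsilon$,
\[
\bX_S=\bJ_T+\bU_T+\bX_{S_0}\ge\bJ_T+\E\bU_T+3\rho .
\]
The claim follows because $K$ is downward closed.
\end{proof}

We guess a vector $b$ with $\E\bU_T+2\rho\le b\le\E\bU_T+3\rho$ in which each $b_j$ is an integer multiple of $\rho_j$. There are $O(1/\epsilon)$ choices per coordinate. By Claim~\ref{clm:delete},
\begin{equation}\label{eq:start}
\Pr[\bJ_T+b\in K]\ge1-p-2\epsilon .
\end{equation}

Call a set $H$ \emph{certified} if $\|a(H)\|_\infty\le3k$, $q(H)\le3kd$, $\E\bU_H+\rho\le b$, and
\[
\Pr\big[\bJ_H+b\in K\text{ and at most }3kd/\epsilon\text{ items of }H\text{ have a non-zero jump}\big]\ge1-p-4\epsilon .
\]
This can be checked exactly in time $N^{O(kd/\epsilon)}$ by listing the outcomes. By (\ref{eq:conc}), a certified set is $5\epsilon$-feasible, whether or not the guesses were right. The algorithm returns the most profitable certified set that it finds. It remains to find one with profit at least $v(T)$.

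\subsection{Exchanging blocks of rare jumps}

Split $[n]$ greedily into intervals, alternating between a maximal interval $I$ with $q(T\cap I)\le\eta$, possibly empty, and a single item. There are at most $4kd/\eta+1\le5kd/\eta$ pieces. We guess the pieces, and guess which of the single items lie in $T$.

We treat the remaining intervals from left to right. As before, the analysis follows a hybrid set $H$, which starts as $T$. At an interval $I$, we replace $P=T\cap I$ by a set $Q\subseteq I$ computed by the algorithm. Each replacement will change $q(H)$ and each coordinate of $a(H)$ by at most $\eta^2$. Since $5kd\eta\le1$, we have throughout
\begin{equation}\label{eq:inv}
q(H)\le3kd\qquad\text{and}\qquad\|a(H)-a(T)\|_\infty\le1 .
\end{equation}

\paragraph{The replacement.} Let $\bZ=b+\bJ_{H\setminus P}$ and $\varphi^\ast(x)=\Pr[\bZ+x\in K]$. Draw $s=O(\min\{V,\log N\}/\eta^2)$ samples of $\bZ$, and let $\varphi(x)$ be the fraction of samples $z$ with $z+x\in K$. By Fact~\ref{fact:sample}, with probability at least $3/4$ we have $|\varphi-\varphi^\ast|\le\eta$ at $0$ and at all the support points of all jumps. By (\ref{eq:inv}) and Markov's inequality, with probability at least $1/2$ the samples contain at most $6kds$ non-zero jumps in total. So some sample has both properties, and we can guess it among $N^{O(kds)}$ possibilities.

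Give each $i\in I$ the signature $\big(q_i,\ a_i,\ \E[\varphi(\bJ_i)-\varphi(0)]\big)$, with entries rounded down to multiples of $\eta^2/n$. Guess the total signature of $P$. Using Fact~\ref{fact:dp}, find a most profitable $Q\subseteq I$ with this total signature. Then $v(Q)\ge v(P)$, and the sums of each unrounded entry over $P$ and over $Q$ differ by at most $\eta^2$, as promised. In particular $q(Q)\le2\eta$.

\paragraph{The error.} Let $\mathbf t$ be the number of non-zero jumps in $Q$. The random variable
\[
\varphi^\ast(\bJ_Q)-\varphi^\ast(0)-\sum_{i\in Q}\big(\varphi^\ast(\bJ_i)-\varphi^\ast(0)\big)
\]
is zero when $\mathbf t\le1$. Otherwise its absolute value is at most $\mathbf t+1\le3\binom{\mathbf t}2$. So its mean has absolute value at most $\frac32q(Q)^2\le6\eta^2$. Replacing $\varphi^\ast$ by $\varphi$ inside the sum changes the mean by at most $2\eta\,q(Q)\le4\eta^2$. The same bounds hold for $P$. Therefore
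\[
\big|\E\varphi^\ast(\bJ_Q)-\E\varphi^\ast(\bJ_P)\big|\le2\cdot10\eta^2+\eta^2=21\eta^2 .
\]
The left side is exactly the absolute change in $\Pr[\bJ_H+b\in K]$. Over all intervals, this probability changes by at most $105\,kd\eta=\epsilon$.

By (\ref{eq:start}), the final set $H$ has $\Pr[\bJ_H+b\in K]\ge1-p-3\epsilon$. By (\ref{eq:inv}), it has more than $3kd/\epsilon$ non-zero jumps with probability at most $\epsilon$. Also by (\ref{eq:inv}), $\|a(H)\|_\infty\le3k$ and $\E\bU_H+\rho\le\E\bU_T+2\rho\le b$. So $H$ is certified, and $v(H)\ge v(T)$.

There are $\poly(d/\epsilon)$ intervals, and each involves $N^{O(kds)}(n/\eta)^{O(d)}$ guesses. This gives the stated running time.\qed

\section{Proof of Theorem~\ref{thm:lower}}

The density of a set of vertices is the fraction of its pairs that are edges. We use the following result.

\begin{theorem}[Braverman, Ko, Rubinstein and Weinstein~\cite{BKRW17}]\label{thm:dks}
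Assume ETH. There is a constant $\gamma>0$ such that, given an $n$-vertex graph and an integer $k$, it takes time $n^{\tilde\Omega(\log n)}$ to distinguish the case where the graph has a $k$-clique from the case where every set of $k$ vertices has density at most $1-\gamma$.
\end{theorem}

Take a graph on $[n]$ and $2\le k\le n$. Let $W=3n^3$ and $s_i=2ni^2+i\le W$. For $i\ne j$, the sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, and hence the pair $\{i,j\}$. Item $i$ has profit $1$. Its size is $(s_i,W-s_i)$ with probability $1/k$, and $(0,0)$ otherwise. Let $K$ be the downward closure of
\[
\{(x,y)\in\mathbb{Z}_{\ge0}^2:x+y<2W\}\ \cup\ \{(s_i+s_j,\ 2W-s_i-s_j):\{i,j\}\text{ is an edge}\}.
\]
Taking the closure adds no integer points. So $\bX_S\in K$ exactly when at most one item of $S$ has non-zero size, or two do and they are adjacent. Let $\mathbf t$ be binomial with parameters $k$ and $1/k$, and put $p=\Pr[\mathbf t\ge3]$. If $|S|=k$, then
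\begin{equation}\label{eq:dens}
\Pr[\bX_S\notin K]=p+\Pr[\mathbf t=2]\cdot\big(1-\mathrm{density}(S)\big),
\end{equation}
where $\Pr[\mathbf t=2]=\frac12(1-1/k)^{k-1}>1/6$.

Suppose that the graph has a $k$-clique. Then $\OPT\ge k$, so an $(\epsilon,\epsilon)$ approximation is an $\epsilon$-feasible set of at least $(1-\epsilon)k$ items. Delete or add items to make its cardinality $k$. Deleting items does not increase the failure probability, and adding at most $\epsilon k$ items increases it by at most $\epsilon$. By (\ref{eq:dens}), the resulting set has density at least $1-12\epsilon$. For $\epsilon=\gamma/13$, this distinguishes the two cases of Theorem~\ref{thm:dks}. The instance has length $\poly(n)$, which proves the bound for $d=2$.

For $d=1$, apply the linear map $(x,y)\mapsto x+(nW+1)y$ to the sizes and to the integer points of $K$. It is injective on $\{0,\dots,nW\}^2$, so all probabilities are unchanged.\qed

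\appendix
\section{Dynamic programming and numerical precision}

\begin{fact}\label{fact:dp}
Suppose that each edge of an acyclic graph of size $N$ has a profit and a signature in $G\times\{-A,\dots,A\}^m$. A most profitable path with given endpoints and given total signature can be found, if one exists, in time $\poly(N,|G|,(NA)^m)$.
\end{fact}
\begin{proof}
Process the vertices in topological order. For each vertex and each of the at most $|G|(2NA+1)^m$ total signatures, store a most profitable path from the start that reaches the vertex with that signature. Subsets of items are the special case of a chain with two parallel edges per item.
\end{proof}

In the algorithm for Theorem~\ref{thm:cover}, the numbers $\psi_R(\chi)$, $\|g\|^2$ and $\E\|\bX_e-c\|^2$ are rational combinations of $|G|$-th roots of unity, with coefficients of $\poly(N,\ell)$ bits. A non-zero number of this form has absolute value at least $2^{-\poly(N,\ell)}$. Indeed, after clearing denominators, the product of its at most $|G|$ conjugates is a non-zero integer, and each conjugate has absolute value at most $2^{\poly(N,\ell)}$. So all comparisons that define $\Gamma(R)$, the centers $c_e$, the light edges and the small elements can be made exactly in polynomial time.

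The elements $g_j$ and the vectors $\alpha(g)$ are found by exhaustive search, since $3^r\le|G|^2$. The vectors $m_e$ are rational. The numbers $\langle\varphi,f_e\rangle$ are needed only to accuracy $\xi/2$. They are obtained by Fourier inversion from the values $\log(1+a_e(\chi))$, where $|a_e(\chi)|\le1/2$. The norm $\|\cdot\|_A$ is used only in the analysis.

\end{document}
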